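# When Randomized Shaping Prevents Forgetting: A Two-Direction Law for Sign Descent and Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized shaping multiplies a gradient by the Wishart matrix of $q$ Gaussian directions and hands the result to a base optimizer. Its retention theory concerns one plain gradient step, on which the effect varies monotonically with $q$. We ask what happens when the optimizer is nonlinear and every task is trained until it is fitted. For sign descent, Muon without momentum, and every other non-Euclidean $\ell_p$ or Schatten-$p$ normalized steepest descent, forgetting stays bounded on all compatible convex task streams **if and only if $q=2$**. With two directions, the mean update of steepest descent in any norm is exactly linear in the normalized gradient. With any other number, at most three noiseless regression examples make the losses of these methods grow exponentially in the number of rounds, in every task order and with vanishing step sizes. We extend this classification to all norms with enough symmetries. We also show that the two-direction law is the only isotropic, downhill randomization that protects sign descent. Finally, blockwise shaping fails for every $q$, and one scalar weight per block repairs it.

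## 1 Introduction

A continual learner should at least cope with tasks that do not conflict. Gradient descent passes this test in linear regression: fitting a task is an orthogonal projection, which cannot increase the distance to a common solution [1]. Shu, Mu, and Dai [2] propose randomized shaping as a way to improve retention further. They show that the zeroth-order (ZO) shape with $q$ directions removes a fraction $d/(q+d+1)$ of the anisotropic retention curvature seen by one step. Their method RISE applies this shape blockwise to exact gradients and then calls a base optimizer.

That last call lies outside their analysis, which takes the displacement to be proportional to the shaped gradient. Sign descent and Muon instead apply a nonlinear map to it [3]. This suggests a question: *for which query counts does the shape protect old tasks once it has passed through the optimizer?*

One might expect the smallest $q$ to be safest, since it mixes most strongly. For these optimizers, however, one direction fails, two succeed, and three or more fail again. The direction of the shaped gradient has density proportional to the $(q-1)$st power of its cosine with the true gradient. At $q=2$ the odd part of this density is linear, and an odd optimizer responds on average only to that part.

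We prove four results. First, two directions make steepest descent in every norm safe on compatible convex tasks (Theorems 3.2 and 4.1). Second, we determine all safe query counts for every norm with enough symmetries, and show that each remaining count fails exponentially (Theorem 4.3). Third, no other isotropic downhill randomization protects sign descent (Theorem 4.5). Fourth, we show that the blockwise construction loses this protection, and we restore it (Section 5). Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2 Continual Adaptation Through a Base Optimizer

### 2.1 From a Shaped Gradient to an Update

Let $d\ge3$, let $\|\cdot\|$ be the Euclidean norm, and write $\hat g=g/\|g\|$. The norm-matched shape of [2] is

$$P=\kappa^{-1/2}Z,\qquad Z=\frac1q\sum_{i=1}^q z_iz_i^\top,\qquad \kappa=\frac{q+d+1}{q},$$

with independent $z_i\sim\mathcal N(0,I)$. Given a norm $N$ on gradients, *shaped steepest descent* is

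$$\theta_{t+1}=\theta_t-\eta_tU_t,\qquad U_t=\nabla N(P_tg_t). \tag{1}$$

Here $g_t$ is a subgradient of the current loss and $P_t$ is drawn afresh. We set $\nabla N(0)=0$.

For $N=\ell_1$, the optimizer takes coordinatewise signs. This is Adam with both averaging parameters and its stabilizer set to zero. For the nuclear norm on matrices, it takes the polar factor, which is Muon without momentum. Central differences are exact on quadratic losses, so on those losses (1) is also the ZO method with $2q$ function values per update.

### 2.2 Safe and Catastrophic Learners

Training proceeds in *stages*. Each stage presents a task, possibly chosen using the past, and updates as long as that task's loss exceeds a tolerance $\varepsilon>0$. A learner therefore cannot retain old tasks by declining to learn the new one. The counter $t$ runs across stages, and $T\le\infty$ is the total number of updates.

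**Assumption 2.1 (Compatible tasks).** The tasks are nonnegative convex functions with a common zero, which we place at the origin. For some $r>0$, all of them are at most $\varepsilon$ on the ball of radius $r$. The step sizes are positive and deterministic, with $\sum_t\eta_t=\infty$ and $\sigma^2:=\sum_t\eta_t^2<\infty$.

One can take $r=\varepsilon/L_0$ for $L_0$-Lipschitz tasks and $r=\sqrt{2\varepsilon/L_1}$ for $L_1$-smooth tasks. For a finite task family, we split the order into *rounds*, the successive shortest segments that contain every task.

**Definition 2.2.** A learner is *safe* if, under Assumption 2.1, $T<\infty$ almost surely for every starting point and task stream.

It is *catastrophic* if there are at most three tasks $f_j(\theta)=\frac12\langle a_j,\theta\rangle^2$ with $\|a_j\|=1$, a starting point, and constants $c,C,\varepsilon_0>0$ and $\lambda>1$ with the following property. For every $\varepsilon\le\varepsilon_0$, every schedule as in Assumption 2.1, and every order presenting each task infinitely often, all stages end almost surely, and

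$$\Pr\Big[\max_j f_j\ge c\lambda^n\text{ at the end of round }n\text{, for all }n\ge1\Big]\ge1-C\sigma^2 .$$

A safe learner settles at a point that fits every infinitely recurring task. A catastrophic learner fits every task in every round, yet ends each round with an exponentially large loss on one of them. The two properties exclude each other.

## 3 Computing the Mean Update

Call a measurable map $\Phi:\mathbb R^d\to\mathbb R^d$ *scale-free* if it is bounded and $\Phi(cx)=\operatorname{sign}(c)\Phi(x)$. The gradient of a norm is an example. The *mean field* of $\Phi$ is $V_q(g)=\mathbb E\,\Phi(Pg)$, and it depends only on $\hat g$. Below, $z\sim\mathcal N(0,I)$, and $\mu_q=\mathbb E|\zeta|^{q-1}$ for a standard normal scalar $\zeta$.

**Lemma 3.1 (Direction of the Shaped Gradient).** In any dimension, let $u$ be a unit vector. The direction of $Pu$ has density proportional to $\omega\mapsto\langle u,\omega\rangle^{q-1}$ on the hemisphere $\langle u,\omega\rangle>0$. For scale-free $\Phi$,

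$$V_q(u)=\mu_q^{-1}\,\mathbb E\big[\Phi(z)\operatorname{sign}\langle u,z\rangle\,|\langle u,z\rangle|^{q-1}\big]. \tag{2}$$

This field is continuous and odd. If $\Phi=\nabla N$, then $\langle u,V_q(u)\rangle>0$.

Every query count thus gives a descent direction on average. For one of them, the weight in (2) is linear in $u$.

**Theorem 3.2 (Two-Direction Identity).** For $q=2$, every scale-free $\Phi$ satisfies

$$\mathbb E\,\Phi(Pg)=S\hat g,\qquad S=\sqrt{\pi/2}\;\mathbb E[\Phi(z)z^\top]. \tag{3}$$

If $\Phi=\nabla N$, then $S$ is symmetric positive definite. In particular,

$$\mathbb E\operatorname{sign}(Pg)=\hat g,\qquad \mathbb E\operatorname{polar}(Pg)=\gamma\hat g,$$

where the second identity is on $m_1\times m_2$ matrices and $\gamma^2\ge\pi/(2(m_1+m_2+1))$.

The identity is exact for every gradient. It also covers Muon's Newton–Schulz approximation after Frobenius normalization, since that map is scale-free.

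## 4 Why Exactly Two Directions

### 4.1 A Linear Mean Field Retains

Write $\mathbb E_t$ for expectation given everything before $P_t$ is drawn.

**Theorem 4.1 (Two Directions Are Safe).** Suppose that $\mathbb E_tU_t=c_tS\hat g_t$ and $U_t^\top S^{-1}U_t\le B$, where $S\succ0$ and $c_t\ge1$. This holds for (1) with $q=2$ and any norm. Put $D_t=\theta_t^\top S^{-1}\theta_t$.

1. The learner is safe.
2. If $B\sigma^2\le D_0/2$, then $\sup_tD_t\le2D_0$ with probability at least $1-\exp(-D_0/(64B\sigma^2))$.
3. If the schedule is replaced by the constant step $r/B$, then $\mathbb ET\le BD_0/r^2$.

For sign descent and Muon with $q=2$, one can take $BD_0\le2d\|\theta_0\|^2$.

None of these bounds depends on the number or order of tasks. For sign descent and Muon on $L_1$-smooth tasks, part 2 keeps every loss below $L_1\|\theta_0\|^2$ at all times.

On a single Lipschitz convex task, part 3 reaches accuracy $\varepsilon$ in at most $2dL_0^2\|\theta_0\|^2/\varepsilon^2$ expected updates. Without shaping, both methods can fail to converge on that class [4, 5].

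### 4.2 Classifying the Query Counts

For the converse, consider any *mean-field learner*: its updates are bounded, and $\mathbb E_tU_t=V(\hat g_t)$ for an odd field with $\langle u,V(u)\rangle>0$. The following tool converts nonlinearity of $V$ into forgetting.

**Proposition 4.2 (Three Tasks Detect Nonlinearity).** If $V$ is continuous and the learner is not catastrophic, then $V(u)=c(u)Su$ for an invertible matrix $S$ and a positive function $c$.

It remains to decide when $V_q$ has this form. Say that $N$ has *enough symmetries* if only scalar matrices commute with all orthogonal maps preserving $N$. If $N$ is not a multiple of the Euclidean norm, let $k(N)$ be the lowest positive degree in its spherical harmonic expansion.

**Theorem 4.3 (Safe Query Counts).** Let $N$ have enough symmetries and not be a multiple of the Euclidean norm. Then (1) is safe if $q$ is even and $q<k(N)$. For every other $q$, it is catastrophic.

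**Corollary 4.4 (Two-Direction Law).** Let $p\in[1,\infty]\setminus\{2\}$. Let $N$ be the $\ell_p$ norm on $\mathbb R^d$, $d\ge3$, or the Schatten-$p$ norm on $m_1\times m_2$ matrices, $m_1,m_2\ge2$. Then $k(N)=4$. Hence (1) is **safe for $q=2$ and catastrophic for every $q\ne2$**.

Smaller steps do not remove the failure. Its probability tends to one as $\sigma\to0$, because its cause is the mean field.

### 4.3 When Other Randomizations Are Allowed

One could try orthogonal directions, a random query count, or a nonlinear transformation of the gradient. To cover all of these, replace $Pg$ by any random vector whose direction has a law $\nu_{\hat g}$. Call the rule *isotropic* if $\nu_{Ou}$ is the image of $\nu_u$ under $O$ for every orthogonal $O$. Call it *downhill* if $\langle u,\omega\rangle>0$ for $\nu_u$-almost every $\omega$.

**Theorem 4.5 (Uniqueness of the Cosine Law).** Sign descent with an isotropic downhill rule is safe if $\nu_u$ has density proportional to $\langle u,\omega\rangle_+$. For every other such rule it is catastrophic.

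By Lemma 3.1, this unique law is the one produced by two Gaussian directions. The excluded rules include the unshaped gradient.

## 5 From Theory to Blockwise Shaping

RISE shapes each parameter block independently. With a norm $N_b$ on block $b$, the update becomes $U_{t,b}=\nabla N_b(P_{t,b}g_{t,b})$. Even at $q=2$, its mean normalizes each block separately and is therefore nonlinear.

**Proposition 5.1 (Blockwise Shaping Is Catastrophic).** Suppose there are at least two blocks, one of dimension at least two. Then this learner is catastrophic for all block norms and all query counts.

The repair restores the relative sizes of the blocks. It also accommodates momentum, provided that the shape comes after the averaging.

> **Algorithm 1 (Weighted two-direction shaping).** Fix $\beta\in[0,1)$ and set $\bar g_{-1}=0$. At each update:
>
> 1. Set $\bar g_t=\beta\bar g_{t-1}+g_t$.
> 2. Draw a shape $P_{t,b}$ with $q=2$ in each block.
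> 3. Set $U_{t,b}=\dfrac{\|\bar g_{t,b}\|}{\|\bar g_t\|}\nabla N_b(P_{t,b}\bar g_{t,b})$, with $U_t=0$ if $\bar g_t=0$.

Let $S$ be block diagonal, with blocks $S_b$ given by (3). Put $B=\max_b\sup_x\nabla N_b(x)^\top S_b^{-1}\nabla N_b(x)$.

**Theorem 5.2 (Retention of the Weighted Rule).** For $\beta=0$, Algorithm 1 satisfies parts 1–3 of Theorem 4.1. For $\beta\in(0,1)$, suppose that $\theta_0\neq0$ and that the tasks' subgradients are uniformly bounded on $\{\theta^\top S^{-1}\theta\le2D_0\}$. Then for all sufficiently small $\sigma$,

$$\Pr\big[T<\infty\text{ and }\sup_tD_t\le2D_0\big]\ge1-\exp\big(-D_0/(64B\sigma^2)\big).$$

For sign descent, $S=I$ and $B$ is the largest block dimension. That dimension then replaces $d$ in the bound on the number of updates.

## 6 A Worked Example

Take sign descent in $\mathbb R^3$. Let the $a_j$ be the cyclic shifts of $(7,-3,-3)/\sqrt{67}$. The mean field acts coordinatewise, as $\rho\mapsto\rho$ for $q=2$ and as $\rho\mapsto(3\rho-\rho^3)/2$ for $q=4$ (Appendix B.1).

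Write $\theta=\sum_jx_jV(a_j)$. Following the mean field until task $j$ is fitted exactly changes only $x_j$. It replaces $x_j$ by $\Gamma$ times the average of the other two coefficients, where $\Gamma=-2\langle a_1,V(a_2)\rangle/\langle a_1,V(a_1)\rangle$.

| Input to the sign optimizer | Direction of $V(a_1)$ | $\Gamma$ |
|---|---|---|
| Shaped, $q=2$ | $(7,-3,-3)$ | $66/67$ |
| Shaped, $q=4$ | $(133,-72,-72)$ | $1374/1363$ |
| Unshaped | $(1,-1,-1)$ | $14/13$ |

Start from $x=(1,1,1)$ and use any order. In the first row, each round multiplies $\max_jx_j$ by at most $\Gamma<1$. In the other two, each round multiplies $\min_jx_j$ by at least $\Gamma>1$.

## 7 Conclusion

Once a shaped gradient passes through sign descent or Muon, the query count determines whether compatible tasks can be retained in the worst case. Two directions make the mean update linear, and no other count does.

The negative results measure growth per round, and rounds lengthen as the losses grow. The rate $\lambda$ may be close to one, especially in high dimension. We do not treat optimizers that keep running averages *after* the shape, such as the AdamW used in the language experiments of [2], and we make no claim about those benchmarks.

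## A Related Work and Positioning

**ZO estimates inside nonlinear optimizers.** The shape and its blockwise form are taken from [2]. ZO versions of sign descent and Muon are studied as single-objective optimizers in [6, 7]. Dbouk et al. [8] show that the coordinatewise second moments of ZO estimates become nearly equal in high dimension, so that ZO-Adam behaves much like ZO-SGD. That approximate effect does not single out a query count. By Proposition 4.2, approximate linearity is not enough for worst-case retention.

**Linear sign responses.** The sign case of (3) is implicit in the flip probability for Gaussian projections computed by Durrant and Kabán [9]. The linear response of a hemisphere test to the cosine law already appears in Kochen and Specker's model of a qubit [10]. Safaryan and Richtárik [11] obtain the mean $\hat g$ by randomized rounding of a known gradient. Identity (3) is an elementary extension of the sign identity to all scale-free maps. Our main contribution is the resulting retention theory, including the converses in Theorems 4.3 and 4.5.

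**Failures of nonlinear updates.** Sign descent and Muon can fail on nonsmooth convex problems, and error feedback repairs both [4, 5]. Error feedback stores an additional parameter-sized vector, which two-direction shaping does not need. We do not claim a better dimension dependence. The closest precedents for Proposition 4.2 are in adaptive filtering, where periodic inputs destabilize signed-regressor LMS and a broad class of LMS rules with nonlinear data functions [12, 13]. Section 6 is patterned on those examples. The proposition handles arbitrary continuous fields, fully fitted tasks and all orders. It is similar in spirit to the Blaschke–Kakutani characterization of ellipsoids by projections.

**Borrowed tools.** Theorem 4.1 uses the classical perceptron margin argument. The vanishing pattern of the harmonic multipliers in B.6 is known; see, for example, [14]. The weights in Algorithm 1 are a form of layerwise grafting [15].

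## B Proofs

### B.1 Proof of Lemma 3.1

Write $z_i=\zeta_iu+w_i$ with $w_i\perp u$, and put $\chi^2=\sum_i\zeta_i^2$. Conditioning on the $\zeta_i$ gives

$$qZu=\chi^2u+\sum_i\zeta_iw_i\overset d=\chi\,(\chi u+w), \tag{4}$$

where $w\sim\mathcal N(0,I-uu^\top)$ is independent of $\chi$. The vector $\chi u+w$ has density $2\mu_q^{-1}\langle u,z\rangle^{q-1}\mathbf 1\{\langle u,z\rangle>0\}$ relative to the standard Gaussian. Integrating out the radius gives the law of the direction. Symmetrizing under $z\mapsto-z$ gives (2). Oddness is then immediate, and continuity follows by dominated convergence.

For $\Phi=\nabla N$, symmetry of $w$ and oddness of $\nabla N$ give

$$2\langle u,V_q(u)\rangle=\mathbb E\big[\partial_uN(\chi u+w)-\partial_uN(-\chi u+w)\big].$$

The function $s\mapsto N(su+w)$ is convex and tends to infinity in both directions. So the integrand is nonnegative, and it is positive for large $\chi$. ∎

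For the sign map and $u_i>0$, (4) gives $V_q(u)_i=\Pr[\zeta^2/(\zeta^2+\chi^2)<u_i^2]$, with $\zeta$ independent of $\chi$. This is proportional to $\int_0^{u_i}(1-s^2)^{q/2-1}ds$ and equals one at $u_i=1$. The formulas used in Section 6 follow.

### B.2 Proof of Theorem 3.2

Put $q=2$ in (2) and use $\mu_2=\sqrt{2/\pi}$. For $\Phi=\nabla N$, Gaussian integration by parts gives $\mathbb E[\nabla N(z)z^\top]=\mathbb E[N(z)(zz^\top-I)]$, which is symmetric. It is positive definite by Lemma 3.1. For the sign map it equals $\sqrt{2/\pi}\,I$.

For the nuclear norm, $S$ commutes with all signed row and column permutations. The sign changes force $S$ to be diagonal, and the permutations force it to be scalar. Taking traces gives $\gamma=\sqrt{\pi/2}\,\mathbb EN(z)/d$, where $d=m_1m_2$. The singular values $s_i$ of $z$ satisfy $\mathbb E\sum s_i^2=d$ and $\mathbb E\sum s_i^4=d(m_1+m_2+1)$. Hölder's inequality gives $d^3\le(\mathbb E\sum s_i)^2\,\mathbb E\sum s_i^4$, which is the stated bound on $\gamma$. ∎

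### B.3 Proof of Theorem 4.1

At an update, $f(\theta_t)>\varepsilon$, so $g_t\ne0$. By convexity,

$$\varepsilon\ge f(r\hat g_t)\ge f(\theta_t)+\langle g_t,r\hat g_t-\theta_t\rangle .$$

Hence $\langle\hat g_t,\theta_t\rangle\ge r$. For $t<T$ it follows that

$$D_{t+1}\le D_t-2r\eta_t+B\eta_t^2+\xi_t,\qquad \xi_t=-2\eta_t\theta_t^\top S^{-1}(U_t-\mathbb E_tU_t). \tag{5}$$

The $\xi_t$ are martingale differences. Summing and using $D_t\ge0$ gives $2r\,\mathbb E\sum_{t<T}\eta_t\le D_0+B\sigma^2$. Since $\sum_t\eta_t=\infty$, part 1 follows. With $\eta_t=r/B$, the drift in (5) is at most $-r^2/B$, which gives part 3.

For part 2, stop when $D_t$ first exceeds $2D_0$. By (5), this requires a partial sum of the $\xi_t$ to exceed $D_0/2$. Before stopping, $\xi_t$ lies conditionally in an interval of length $4\eta_t\sqrt{2D_0B}$. The maximal Azuma–Hoeffding inequality bounds the probability by

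$$\exp\Big(-\frac{2(D_0/2)^2}{32D_0B\sigma^2}\Big)=\exp\Big(-\frac{D_0}{64B\sigma^2}\Big).$$

For sign descent, $BD_0=d\|\theta_0\|^2$. For Muon with $m_1\ge m_2$, we have $BD_0=m_2\gamma^{-2}\|\theta_0\|^2\le(6/\pi)d\|\theta_0\|^2$. ∎

### B.4 Two Criteria for Catastrophic Forgetting

Consider a mean-field learner with $\|U_t\|\le\bar U$, and extend $V$ by $V(g)=V(\hat g)$. For unit vectors $a_j$, put

$$v_j=\frac{V(a_j)}{\langle a_j,V(a_j)\rangle},\qquad G_{ij}=\langle v_i,a_j\rangle,\qquad\text{so that }G_{jj}=1.$$

**Lemma B.1 (Escape in Every Order).** The learner is catastrophic in each of the following cases.

(a) There are two tasks with $G_{12}G_{21}>1$.

(b) There are three tasks for which all entries and all $2\times2$ minors of $G$ are positive, and $\det G<0$.

*Proof.* **Step 1: removing the noise.** During a stage on task $j$, the residual $\rho_t=\langle a_j,\theta_t\rangle$ satisfies $|\rho_t|>\sqrt{2\varepsilon}$, and $\hat g_t=\operatorname{sign}(\rho_t)a_j$. Thus

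$$\mathbb E_t\rho_{t+1}^2\le\rho_t^2-2\eta_t\sqrt{2\varepsilon}\,\langle a_j,V(a_j)\rangle+\bar U^2\eta_t^2 .$$

As in B.3, the stage ends almost surely.

Let $M_t=\sum_{s<t\wedge T}\eta_s(U_s-V(\hat g_s))$. Fix a small $\delta>0$, to be chosen in Step 4, and let $\sqrt{2\varepsilon}\le\delta/2$. By Doob's inequality, $\sup_t\|M_t\|\le\delta/2$ with probability at least $1-4\bar U^2\sigma^2/\delta^2$. The rest of the proof is deterministic on this event.

Let $j_k$ be the task of stage $k$. Let $y_k$ be the value of $\theta_t+M_t$ at the end of that stage, with $y_0=\theta_0$. Then $y_k-y_{k-1}$ is a multiple of $v_{j_k}$, and $\delta_k:=\langle a_{j_k},y_k\rangle$ satisfies $|\delta_k|\le\delta$. Therefore

$$y_k=(I-v_{j_k}a_{j_k}^\top)y_{k-1}+\delta_kv_{j_k}. \tag{6}$$

**Step 2: an invariant cone for the adjoints.** Let $A_j=I-a_jv_j^\top$ act on the span of the tasks. Since $G$ is invertible, the numbers $x_i=\langle v_i,\psi\rangle$ are coordinates on this span. In them, $A_j$ sends $x_i$ to $x_i-G_{ij}x_j$. It sets $x_j$ to zero and moves $\psi$ by distance $|x_j|$.

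We construct a nonzero cone $\mathcal K$, invariant under all $A_j$, and a linear functional $h$, positive on $\mathcal K\setminus\{0\}$. They will have the following property for some constant $C_1$:

$(\ast)$ Along any finite sequence of these maps starting in $\mathcal K$, $h$ is nondecreasing, and the length of the path is at most $C_1$ times the final value of $h$.

In case (a), change the sign of $a_2$ if needed so that $G_{12},G_{21}>0$. The cone $\mathcal K=\{x_1\ge0\ge x_2\}$ is invariant. Take $h=\alpha x_1-x_2$ with $1/G_{12}<\alpha<G_{21}$. The two maps raise $h$ by $(G_{21}-\alpha)|x_1|$ and $(\alpha G_{12}-1)|x_2|$, respectively. This proves $(\ast)$.

In case (b), let $\mathcal K$ be generated by the coordinate vectors $e_1,e_3$ and by

$$A_1e_1=(0,-G_{21},-G_{31}),\qquad A_3e_3=(-G_{13},-G_{23},0).$$

This cone lies in $\{x_2\le0\}$ and contains the orthant $\{x_1,x_3\ge0\ge x_2\}$. We have $A_j^2=A_j$, and $A_je_i=e_i$ for $i\ne j$. The remaining images of generators are

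$$\begin{aligned}
A_2A_1e_1&=(G_{12}G_{21},\,0,\,G_{21}G_{32}-G_{31}), & A_3A_1e_1&=(G_{13}G_{31},\,G_{23}G_{31}-G_{21},\,0),\\
A_2A_3e_3&=(G_{12}G_{23}-G_{13},\,0,\,G_{23}G_{32}), & A_1A_3e_3&=(0,\,G_{13}G_{21}-G_{23},\,G_{13}G_{31}).
\end{aligned}$$

Positivity of the minors puts all four in the orthant, so $\mathcal K$ is invariant. With $\Delta=1-G_{13}G_{31}>0$, define

$$h=(G_{21}-G_{23}G_{31})\,x_1-\Delta\,x_2+(G_{23}-G_{21}G_{13})\,x_3 .$$

Its coefficients are minus the cofactors of the second column of $G$. So $h$ vanishes on the first and third columns and equals $-\det G$ on the second. Consequently $A_1$ and $A_3$ preserve $h$, while $A_2$ raises it by $|\det G|\,|x_2|$ on $\mathcal K$. In particular, $h$ is positive on all four generators, and the $A_2$ steps of a path have total length at most $h_{\rm final}/|\det G|$.

For the other steps, use the potential

$$\Omega=\big[(1+G_{31})|x_1|+(1+G_{13})|x_3|\big]/\Delta .$$

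An $A_1$ or $A_3$ step lowers $\Omega$ by at least its length. An $A_2$ step raises $\Omega$ by at most a constant times its length. On $\mathcal K$, $\Omega$ is at most a constant times $h$. Together these facts prove $(\ast)$.

**Step 3: growth.** Consider a path segment in $\mathcal K$ that uses every map. Each coordinate vanishes somewhere along it. Its length is therefore at least a constant times the initial $\max_i|x_i|$, and hence at least $c_1h_{\rm initial}$ for some $c_1>0$. Over $n_0$ consecutive such segments, $(\ast)$ gives $c_1n_0h_{\rm initial}\le C_1h_{\rm final}$. So $h$ doubles every $n_0=\lceil2C_1/c_1\rceil$ segments.

**Step 4: duality.** Choose $\theta_0$ so that $\langle\psi,\theta_0\rangle=h(\psi)$ on the span of the tasks. Fix $\psi^\circ\in\mathcal K$ with $h(\psi^\circ)=1$. Let $K$ be the last stage of round $n$, and set $\psi_K=\psi^\circ$ and $\psi_{k-1}=A_{j_k}\psi_k$. For $\delta\le1/(2C_1)$, equation (6), property $(\ast)$ and Step 3 give

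$$\langle\psi^\circ,y_K\rangle=h(\psi_0)+\sum_{k=1}^K\delta_k\langle v_{j_k},\psi_k\rangle\ge(1-C_1\delta)\,h(\psi_0)\ge\tfrac12\,2^{\lfloor n/n_0\rfloor}.$$

Since $\psi^\circ$ is a fixed combination of the $a_j$, we get $\max_j|\langle a_j,y_K\rangle|\ge c_22^{n/n_0}$, with $c_2>0$ independent of $\delta$ and of the order. The actual parameter is within $\delta/2$ of $y_K$. Taking also $\delta\le c_2$ completes the proof. ∎

**Lemma B.2 (Coplanar Tasks with Independent Updates).** Let $a_1,a_2,a_3$ lie in a two-dimensional subspace. Suppose that:

- all entries and $2\times2$ minors of $(\langle V(a_i),a_j\rangle)$ are positive;
- the vectors $V(a_j)$ are linearly independent;
- $V$ is continuous at $a_2$ along the span of the $V(a_j)$.

Then the learner is catastrophic.

*Proof.* Choose $b$ in that span, orthogonal to $V(a_1)$ and $V(a_3)$, with $\langle V(a_2),b\rangle=1$. Replace $a_2$ by $a_2+sb$. The positive minors make $a_1,a_3$ independent, so $a_2$ is a combination of them. Column operations then reduce the middle column of the new matrix to $(0,s+o(s),0)^\top$. Its determinant is $s+o(s)$ times a positive minor. For small $s<0$ the determinant is negative, while all entries and $2\times2$ minors remain positive. Positive rescalings of rows and columns preserve these signs, so Lemma B.1(b) applies. ∎

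We will use a simple test for the minors. Suppose that $a_j$ is a positive multiple of $b+\tau_jb'$, with $\tau_1<\tau_2<\tau_3$, and that $\langle V(a_i),b\rangle>0$. Put $\rho_i=\langle V(a_i),b'\rangle/\langle V(a_i),b\rangle$. Up to positive factors, the entries are $1+\rho_i\tau_j$ and the minors are

$$(\rho_{i'}-\rho_i)(\tau_{j'}-\tau_j),\qquad i<i',\ j<j'. \tag{7}$$

The minors are therefore positive whenever $\rho_1<\rho_2<\rho_3$.

### B.5 Proof of Proposition 4.2

Assume that the learner is not catastrophic.

**Lines map onto lines.** Fix a two-dimensional subspace $E$, and let $a(\alpha)$ be its unit vector at angle $\alpha$. The projection of $V(a(\alpha))$ onto $E$ is a positive multiple of $a(w(\alpha))$. Here $w$ is continuous and, by compactness, $|w(\alpha)-\alpha|\le\pi/2-\gamma_0$ for some $\gamma_0>0$. In particular, $w$ takes every real value.

For tasks $a(\alpha_j)$, the entries of $G$ are $\cos(w(\alpha_i)-\alpha_j)$ up to positive row factors. The corresponding minors are

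$$\sin\big(w(\alpha_{i'})-w(\alpha_i)\big)\,\sin(\alpha_{j'}-\alpha_j).$$

If $w$ failed to be nondecreasing, two nearby angles would give a negative principal minor, and Lemma B.1(a) would apply. So $w$ is nondecreasing.

Let $J$ be an open interval of length $\gamma_0$. Any three ordered angles in $w^{-1}(J)$ with distinct $w$-values give positive entries and minors. By Lemma B.2, their images under $V$ are dependent. Any two of these images are independent, because their projections onto $E$ are.

The images of four such angles therefore span a single plane. Every other angle in $w^{-1}(J)$ differs in $w$-value from at least two of the four, so its image lies in that plane too. Overlapping intervals $J$ give the same plane. Thus $V$ maps $E\setminus\{0\}$ into a plane. It attains every direction of that plane, because $w$ is onto. Hence the induced continuous map $[V]$ of $\mathbb{RP}^{d-1}$ sends each projective line onto a projective line.

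**The map is injective.** Suppose that $[V](a)=[V](b)$ for distinct projective points $a,b$. The hyperplane $V(a)^\perp$ has dimension at least two and does not contain $a$. So it contains a point $c$ outside the line $ab$. Since $\langle c,V(c)\rangle>0$, we have $[V](c)\ne[V](a)$. The lines $ac$ and $bc$ therefore map onto the same line $\Lambda$.

The set $bc\setminus\{c\}$ is connected and $[V]$ is not constant on it. So it contains a point $b'$ at which $[V]|_{bc}$ is not locally constant. Let $p$ be a point of the projective plane $abc$ outside $bc$, and let $a'$ be the intersection of $pb'$ with $ac$. There are points $b''\in bc$ arbitrarily close to $b'$ with $[V](b'')\ne[V](a')$. Each such line $a'b''$ maps onto $\Lambda$. By continuity, $[V](p)\in\Lambda$.

Thus $V$ maps a three-dimensional subspace into a two-dimensional one. Some unit vector $u$ in the former is orthogonal to the latter. This contradicts $\langle u,V(u)\rangle>0$.

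**The map is linear.** By invariance of domain, a continuous injection of $\mathbb{RP}^{d-1}$ into itself is onto. The fundamental theorem of real projective geometry [16] states that, for $d\ge3$, every bijection of $\mathbb{RP}^{d-1}$ taking lines onto lines is induced by an invertible linear map $S$. So $V(u)=c(u)Su$, with $c$ continuous and nowhere zero on the sphere. Changing the sign of $S$ if needed makes $c$ positive. ∎

### B.6 Proof of Theorem 4.3

**Reduction to parallelism.** If $V_q(u)$ is parallel to $u$ for all $u$, then $V_q(u)=c(u)u$ with $c$ continuous and positive. Theorem 4.1 applies with $S=(\min c)I$, so the learner is safe.

Conversely, suppose the learner is not catastrophic. Proposition 4.2 gives $V_q(u)=c(u)Su$. For each orthogonal $O$ preserving $N$, we have $V_q(Ou)=OV_q(u)$. Every vector is then an eigenvector of $(OS)^{-1}SO$ with a positive eigenvalue. This matrix has determinant one, so it is the identity. Since $N$ has enough symmetries, $S$ is scalar, and $V_q(u)$ is parallel to $u$.

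**The tangential part.** Put $\Psi_q(u)=\mathbb E[N(z)|\langle u,z\rangle|^q]$. For $b\perp u$, use (4) and integrate by parts in $w$:

$$\begin{aligned}
\langle b,V_q(u)\rangle&=\mathbb E\big[N(\chi u+w)\langle b,w\rangle\big]\\
&=\mu_q^{-1}\mathbb E\big[N(z)\langle b,z\rangle\operatorname{sign}\langle u,z\rangle|\langle u,z\rangle|^{q-1}\big]=\frac{\partial_b\Psi_q(u)}{q\mu_q}.
\end{aligned}$$

So parallelism holds exactly when $\Psi_q$ is constant on the sphere.

**Harmonic multipliers.** The Funk–Hecke and Rodrigues formulas [17] state that, for a spherical harmonic $Y_k$ of degree $k$ and an integer $j\ge0$,

$$\int_{\langle u,\omega\rangle>0}\langle u,\omega\rangle^jY_k(\omega)\,d\omega=c_{k,j}Y_k(u),$$

where $c_{k,j}$ is a nonzero multiple of

$$\int_0^1s^j\frac{d^k}{ds^k}(1-s^2)^{k+(d-3)/2}\,ds .$$

If $k\le j$, integrating by parts $k$ times leaves a nonzero multiple of a positive integral. If $k>j$, integration by parts leaves a nonzero multiple of the $(k-j-1)$st derivative of $(1-s^2)^{k+(d-3)/2}$ at zero. That derivative vanishes exactly when its order is odd. Hence

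$$c_{k,j}=0\iff k-j\text{ is a positive even integer}. \tag{8}$$

Since $N$ is even, its harmonic components $N_k$ have even degree. The degree-$k$ component of $\Psi_q$ is a positive multiple of $c_{k,q}N_k$. By (8), all components of positive degree vanish exactly when $q$ is even and $q<k(N)$. ∎

### B.7 Proof of Corollary 4.4

The norm is invariant under signed permutations of the coordinates, or of the rows and columns. As in B.2, only scalar matrices commute with this group. An invariant function has no harmonic component of degree two, since that component would be an invariant traceless quadratic form. So $k(N)\ge4$.

Let $s_i$ denote the absolute coordinates or the singular values. They are positive and distinct almost everywhere. The function $Y=\sum_is_i^4$ is an invariant quartic polynomial. On the sphere it is therefore a constant plus a harmonic $Y_4$ of degree four, whose Laplace eigenvalue is $4(d+2)$.

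Put $n_i=\partial N/\partial s_i$. On the sphere $\sum s_i^2=1$, and almost everywhere $N=\sum n_is_i$ and $\langle\nabla N,\nabla Y\rangle=4\sum n_is_i^3$. Green's identity, valid because $N$ is Lipschitz, gives

$$(d+2)\int NY_4=\frac14\int\big(\langle\nabla N,\nabla Y\rangle-4NY\big)=\int\sum_{i<j}s_i^2s_j^2\Big(\frac{n_i}{s_i}-\frac{n_j}{s_j}\Big)(s_i^2-s_j^2).$$

For $p<\infty$, we have $n_i/s_i=N^{1-p}s_i^{p-2}$, so every summand has the strict sign of $p-2$. For $p=\infty$, $n_i$ is the indicator of the largest $s_i$, and the sum is positive. In both cases $\int NY_4\ne0$, so $k(N)=4$. ∎

### B.8 Proof of Theorem 4.5

The cosine law is safe by Lemma 3.1 and Theorem 4.1.

For a general isotropic downhill rule, the output direction is $\tau u+\sqrt{1-\tau^2}\,\omega'$. Here $\tau\in(0,1]$ has a law independent of $u$, and $\omega'$ is an independent uniform unit vector in $u^\perp$. So $V(u)_i=\varphi(u_i)$, where $\varphi$ is odd and

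$$\varphi(\rho)=\Pr\Big[\sqrt{1-\tau^2}\sqrt{1-\rho^2}\,|\xi|<\tau\rho\Big]\qquad(0<\rho\le1).$$

The variable $\xi$ is a coordinate of a uniform point on $S^{d-2}$. It has no atoms, and zero lies in its support. Thus $\varphi$ is positive and continuous on $(0,1]$, with $\varphi(1)=1$ and $\varphi(0+)=\pi_0:=\Pr[\tau=1]$.

**Case $\pi_0>0$.** Use tasks supported on three coordinates and proportional to $b+\tau_jb'$, where $b=(1,s,-s)$, $b'=(0,1,1)$ and $(\tau_j)=(-2s,0,2s)$. As $s\downarrow0$, their images under $V$ tend to the independent vectors

$$(1,-\pi_0,-\pi_0),\qquad(1,\pi_0,-\pi_0),\qquad(1,\pi_0,\pi_0).$$

The entries $\langle V(a_i),a_j\rangle$ tend to one, and the ratios $\rho_i$ in (7) tend to $-2\pi_0,0,2\pi_0$. The three coordinates of $a_2$ are nonzero, so $V$ is continuous there along those coordinates. For small $s$, Lemma B.2 shows that the learner is catastrophic.

**Case $\pi_0=0$.** Now $V$ is continuous and commutes with signed permutations. Suppose the learner is not catastrophic. As in B.6, $V(u)$ is parallel to $u$. Since $d\ge3$, this gives $\varphi(\rho)/\rho=\varphi(\rho')/\rho'$ for all positive $\rho,\rho'$ with $\rho^2+\rho'^2\le1$. Comparing any two values with a small third one shows that the ratio is constant on $(0,1)$. By continuity, $\varphi(\rho)=\rho$.

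Let $\nu$ be $\nu_u$ minus the cosine law. By isotropy and Theorem 3.2, $\int\operatorname{sign}\langle e,\omega\rangle\,d\nu(\omega)=0$ for every unit vector $e$. Integrate this against an odd harmonic $Y_k(e)$. By (8) with $j=0$, we obtain $\int Y_k\,d\nu=0$. So $\nu$ annihilates all odd continuous functions and is an even measure. It is also carried by an open hemisphere, so $\nu=0$. ∎

### B.9 Proof of Proposition 5.1

By Lemma 3.1, this is a mean-field learner whose field acts on block $b$ by that block's own field $V^{(b)}$. Take orthonormal $e_1,e_2$ in a block numbered 1, and a unit vector $e_3$ in a block numbered 2. For $R>0$,

$$V(e_1+Re_3+\tau e_2)=W(\tau)+W',\qquad W(\tau)=V^{(1)}(e_1+\tau e_2),\quad W'=V^{(2)}(e_3).$$

As $\tau\to\pm\infty$, $W(\tau)\to\pm V^{(1)}(e_2)$. So there is $\tau_2$ with $\langle W(\tau_2),e_2\rangle=0$. The vector $W(\tau_2)$ is nonzero, and hence is not a multiple of $V^{(1)}(e_2)$.

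Choose $\tau_1$ very negative and $\tau_3$ very positive. Then the $W(\tau_j)$ are affinely independent, and their inner products with $e_2$ have signs $-,0,+$. The vectors $W(\tau_j)+W'$ are linearly independent, because $W'$ is a nonzero vector in another block.

Now take $R$ large. Since $\langle W',e_3\rangle>0$, all entries in Lemma B.2 are positive. The minors are positive by (7), with $b=e_1+Re_3$ and $b'=e_2$. Finally, $V$ is continuous at the middle task along the first two blocks. Lemma B.2 applies. ∎

### B.10 Proof of Theorem 5.2

Applying (3) in each block gives $\mathbb E_tU_t=S\bar g_t/\|\bar g_t\|$. The squared block weights sum to one, so $U_t^\top S^{-1}U_t\le B$. For $\beta=0$, these are the hypotheses of Theorem 4.1.

For $\beta>0$, stop when $D_t$ first exceeds $2D_0$. On the ellipsoid $\{\theta^\top S^{-1}\theta\le2D_0\}$, let $R$ bound $\|\theta\|$ and let $L_0$ bound the subgradients. Let $\bar U$ bound the updates. Assume that

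$$B\sigma^2\le D_0/2,\qquad \sigma\le\frac{(1-\beta)^2r\varepsilon}{2RL_0\bar U}.$$

Consider updates $s\le t$ before stopping. Convexity gives $\langle g_s,\theta_s\rangle>\varepsilon$, so $\|g_s\|\ge\varepsilon/R$. Also $\|\theta_t-\theta_s\|\le\bar U\sigma(t-s)$. Put $H_t=\sum_{s\le t}\beta^{t-s}\|g_s\|$, so that $H_t\ge\max\{\|\bar g_t\|,\varepsilon/R\}$. The margin inequality of B.3 gives

$$\langle\bar g_t,\theta_t\rangle\ge rH_t-\frac{L_0\bar U\sigma}{(1-\beta)^2}\ge\frac r2H_t>0 .$$

Thus $\bar g_t\ne0$, and (5) holds up to the stopping time with $r/2$ in place of $r$. As in B.3, almost surely either $T$ or the stopping time is finite. The same Azuma–Hoeffding estimate bounds the probability of stopping by $\exp(-D_0/(64B\sigma^2))$. ∎
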